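# THE SIZE OF ASYMPTOTICALLY SUFFICIENT STATISTICS FOR BOUNDED UNIMODAL DENSITIES ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine how far a sample of size $n$ from a unimodal density on $[0,1]$, bounded by a fixed constant $b\ge10$, can be reduced without asymptotic loss of information in Le Cam's sense. If the mode is known, a summary of $B$ bits can be asymptotically sufficient if and only if $B/n^{2/3}\to\infty$. A data-driven pregrouping with rounded counts attains this threshold, whereas a partition fixed in advance needs more than order $n$ groups. If the mode is unknown, the threshold is $n$. It is $n^{2k/(2k+1)}$ under a condition of order $k$ that keeps the peak from being flat. For summaries of smaller order than the threshold, the deficiency tends to one. We also find the thresholds when the square root of the density is Hölder continuous with exponent $\alpha\le1$. With no condition on the peak, ignorance of the mode raises the threshold exactly when $\alpha<1/4$.

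*Key words and phrases:* Asymptotic sufficiency, data compression, deficiency, modes, pregrouping, unimodal densities.

## 1. Introduction

Data are often grouped before a density is estimated. Bickel and Fan (1996) asked how crude the grouping may be when the density is unimodal. They showed that groups of width $o(n^{-1/2})$ leave the pointwise limit law of the maximum likelihood estimate (MLE) unchanged. They also showed that the same law holds when the mode is replaced by a consistent estimate. Both statements concern one estimator at one point. A statistician who groups the data and discards the originals needs to know that *every* later analysis is unaffected. This paper determines how much must be kept for that purpose, and how much more when the mode is unknown.

Call a summary asymptotically sufficient if one can generate from it an artificial sample whose law is within $o(1)$ of the law of the real sample, in total variation and uniformly over the model. Consider unimodal densities on $[0,1]$ with a fixed bound $b\ge10$ and no smoothness. The counts in a partition fixed in advance are not asymptotically sufficient unless there are many more groups than observations. When the mode is known, we show that a partition chosen from the data needs only slightly more than $n^{2/3}$ groups, and a bounded number of bits per group. No summary of any kind does better. For $B=o(n)$, the smallest error attainable with $B$ bits has exact order $\min(1,n^{1/3}B^{-1/2})$.

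When the mode is unknown, the threshold rises from $n^{2/3}$ to $n$. Under Bickel and Fan's condition of order $k$ on the peak it is $n^{2k/(2k+1)}$, which is $n^{4/5}$ for $k=2$. So an unknown mode, which does not affect the limit law of the MLE, can raise the size of a sufficient summary by a power of $n$. These results are cases of one formula that covers all Hölder exponents $0\le\alpha\le1$ for the square root of the density. No logarithmic factors appear.

The exponent $2/3$ arises as follows. A monotone density can have $n^{1/3}$ steep steps, each of height $n^{-1/3}$, and the data locate each step only to within $n^{-1/3}$. Yet a prescribed displacement of all the steps by $n^{-2/3}$ can be detected. Since the steps could be anywhere, the summary must keep resolution $n^{-2/3}$ everywhere. Larger steps need finer resolution, but the data show where they are.

The results and the procedure are given in Section 2 and discussed in Section 3. Section 4 contains the proofs.

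Estimation under a monotonicity restriction goes back to Grenander (1956), and the minimax risk was found by Birgé (1987). The effect of a grid on pointwise isotonic limit laws is treated by Tang, Banerjee and Kosorok (2012). Approximate sufficiency is due to Le Cam (1964). Weiss (1974) and Reiss (1989) studied it for sparse sets of order statistics. For smooth densities, the sufficiency of counts in fixed bins is a step in proofs of Nussbaum's (1996) white noise approximation; see Carter (2002) and Brown, Carter, Low and Zhang (2004). The closest work on the least size of a summary is that of Hayashi and Tan (2018), who obtained $(d/2)\log n$ for regular families with $d$ parameters. Zhu and Lafferty (2018) studied the bits needed to preserve a nonparametric minimax risk, which is a weaker requirement. We know of no earlier determination of the size of an asymptotically sufficient statistic under a shape restriction.

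Several of our tools have antecedents. Devroye and Reddad (2019) estimate monotone distributions by trees that split where neighboring counts differ. Rounding cumulative sums in place of their increments is the idea of sigma-delta quantization (Daubechies and DeVore (2003)). Bounding the average information that a short message retains about many scores is the method of Acharya, Canonne and Tyagi (2020) and Barnes, Han and Özgür (2020). We locate the mode by the fullest bin, following Chernoff (1964) and Arias-Castro, Qiao and Zheng (2022).

## 2. Problems and Main Results

Let $X=(X_1,\dots,X_n)$ be a sample from a density $f$ that vanishes outside $[0,1]$, and let $P_f$ be its law. We call $f$ unimodal with mode $m\in[0,1]$ if it is nondecreasing on $(-\infty,m]$ and nonincreasing on $[m,\infty)$. Fix $b\ge10$, $\kappa,\rho\in(0,1]$, $\alpha\in[0,1]$ and $k\in[1,\infty]$. Let $\mathcal F$ be the class of unimodal densities $f\le b$ such that

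$$|\sqrt{f(x)}-\sqrt{f(y)}|\le b|x-y|^\alpha\quad\text{for distinct }x,y\in[0,1],\tag{2.1}$$

and

$$|f(x)-f(y)|\ge\kappa|x-y|^k\tag{2.2}$$

whenever $x,y\in[0,1]$ lie on the same side of the mode and within $\rho$ of it. Condition (2.1) is void for $\alpha=0$. Condition (2.2), taken from Bickel and Fan (1996), is dropped for $k=\infty$. Thus $\alpha=0$, $k=\infty$ gives all unimodal densities on $[0,1]$ bounded by $b$. Let $\mathcal F_m$ be the subclass with a given mode $m$. Positive constants $c,C$ depend at most on $b,\kappa,\rho,\alpha,k$.

A *summary of $B$ bits* is a statistic $S$, possibly randomized, with at most $2^B$ values. Write $P_f^S$ for its law and $\|P-Q\|=\sup_E|P(E)-Q(E)|$. The deficiency of $S$ over a class $\mathcal G$, and the least deficiency attainable with $B$ bits, are

$$\Delta(S;\mathcal G)=\inf_{Q}\sup_{f\in\mathcal G}\|P_f^SQ-P_f\|,\qquad D_n(B;\mathcal G)=\inf_S\Delta(S;\mathcal G).$$

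Here $Q$ ranges over Markov kernels from the values of $S$ to $[0,1]^n$. Summaries are asymptotically sufficient if their deficiency tends to zero. Put

$$\gamma_0=\min\Big\{\frac23,\frac1{1+\alpha}\Big\},\qquad\gamma_1=\frac1{2\alpha+1}-\frac1{2k+1},\qquad\gamma=\max\{\gamma_0,\gamma_1\},$$

and let $B=B_n\ge1$.

**Theorem 1.** *Let $m\in[0,1]$. If $B=o(n)$, then for all large $n$,*

$$c\min\Big\{1,\frac{n^{2/3}}B,\frac n{B^{1+\alpha}}\Big\}\le D_n(B;\mathcal F_m)^2\le C\min\Big\{1,\frac{n^{2/3}}B,\frac n{B^{1+\alpha}}\Big\}.\tag{2.3}$$

*For an arbitrary sequence $B$, $D_n(B;\mathcal F_m)\to0$ if and only if $B/n^{\gamma_0}\to\infty$. If $B/n^{\gamma_0}\to0$, then $D_n(B;\mathcal F_m)\to1$.*

**Theorem 2.** *With the mode unknown, $D_n(B;\mathcal F)\to0$ if and only if $B/n^\gamma\to\infty$. If $B/n^\gamma\to0$, then $D_n(B;\mathcal F)\to1$.*

**Remark 1.** For $\alpha=0$ we have $\gamma_0=2/3$ and $\gamma=2k/(2k+1)$. For $k=\infty$ there are three regimes:

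$$\gamma=\begin{cases}1/(2\alpha+1),&0\le\alpha\le1/4,\\ 2/3,&1/4\le\alpha\le1/2,\\ 1/(1+\alpha),&1/2\le\alpha\le1.\end{cases}$$

In general, ignorance of the mode raises the threshold exactly when $\gamma_1>2/3$.

The next result shows that for $\alpha<1/2$ no partition fixed in advance reaches the threshold of Theorem 1.

**Theorem 3.** *Let $S$ be the vector of counts in a nonrandom partition of $[0,1]$ into $G=G_n$ intervals. If $\Delta(S;\mathcal F_m)\to0$, then $G/n^{1/(1+\alpha)}\to\infty$.*

**Remark 2.** For $\alpha=1$ and groups of equal width, this is Bickel and Fan's condition that the width be $o(n^{-1/2})$. For $\alpha<1$ their condition preserves the limit law of the MLE but does not ensure sufficiency.

We now describe the summaries that attain the upper bounds. They combine a way of rounding counts with a rule for choosing groups.

Let $T(x)$ be the number of observations below $x$. A *window* of size $w$, where $w$ is a power of two, is a set of integers $\{iw,\dots,iw+w-1\}$. A *table* consists of cut points $0=c_0<\dots<c_G=1$ and windows $W_a\ni T(c_a)$. Its *cells* $[c_{a-1},c_a)$ are dyadic intervals. For $J=[c_a,c_{a'})$, the table gives the lower bound $\underline N(J)=(\min W_{a'}-\max W_a)_+$ for the count in $J$.

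Start from the single cell $[0,1)$ with windows $\{0\}$ and $\{n\}$. To *halve* a cell, try the powers of two $w$ in decreasing order, beginning above $n$. Give the midpoint its window of size $w$, and reduce each end window to size $w$ if it is larger. Stop at the first $w$ for which both halves have $\underline N\ge(w-1)^2$. The value $w=1$ always qualifies. Shrinking a window cannot decrease $\underline N$, so every table obtained in this way satisfies

$$(|W|-1)^2\le\underline N(A)\quad\text{for each cell $A$ and both windows $W$ at its ends.}\tag{2.4}$$

Let $J^-$ and $J^+$ be the two intervals of the same length adjacent to a dyadic interval $J$. To *select* $J$, first select its parent, if it has one. Then halve those of $J^-,J,J^+$ that lie in $[0,1)$ and have not yet been halved. To *divide $J$ by $M\ge1$*, select every dyadic subinterval of $J$ longer than $|J|/M$. There are fewer than $2M$ of these.

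A *grouping procedure* makes finitely many selections, each determined by the tables seen so far. Its *record* is the sequence of tables. To regenerate a sample from the record, draw a uniform sample conditionally on $T(c_a)\in W_a$ for all cut points of the final table.

Our rule has a parameter $t\ge1$. Let $1/L$ and $h$ be the largest dyadic lengths not exceeding $n^{-1/3}$ and $n^{-1/(2\alpha+1)}$, respectively. Let $H$ be the smallest dyadic length not less than $n^{-1/(2k+1)}$. A dyadic interval of length $2^{-j}/L$ has *depth* $j$, and $j_*$ is the depth corresponding to length $h$. Intervals outside $[0,1)$ have $\underline N=0$.

*Step 1.* Divide $[0,1)$ by $L$. If the mode is known, put $Z=\{m\}$. If it is unknown and $k=\infty$, put $Z=[0,1]$. Otherwise take the leftmost dyadic interval of length $H$ that maximizes $\underline N$, and let $Z$ be the set of points within $tH$ of it. Call an interval $J$ of depth $0,\dots,j_*$ *modal* if $\operatorname{dist}(J,Z)\le3|J|$. Select all modal intervals. Call all intervals of depth $0$ *active*.

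*Step 2.* For $j=0,\dots,j_*$ in turn, and for each active or modal $J$ of depth $j$, compute from the current table

$$y_J=\Big|\sqrt{\underline N(J^-)}-\sqrt{\underline N(J^+)}\Big|,\qquad\bar y_J=\min(y_J,j+5).$$

If $j<j_*$ and $y_J>j+5$, *mark* $J$ and make both its halves active. If $J$ is active, divide it by $tL$. If $J$ is modal, divide it by $t(|J|/h)^{1/2}(1+\bar y_J)^2$.

For $n\ge2$, the parent of each interval examined in Step 2 has already been selected, so $y_J$ is well defined.

## 3. Discussion

**What Is Preserved.** Any statistic computed from the regenerated sample has the same law as when computed from the original sample, up to the regeneration error. This covers the plug-in MLE, the likelihood estimates of the mode and the spline estimates of Bickel and Fan (1996). It also covers tests and confidence sets, including those for which no limit theory is known.

**Estimation and Sufficiency.** Bounded unimodal densities on $[0,1]$ have $L_1$ metric entropy $O(1/\epsilon)$. An estimate with the minimax rate $n^{-1/3}$ can therefore be stored in $O(n^{1/3})$ bits, whether or not the mode is known. For $\alpha=0$ and $k=\infty$, the threshold for sufficiency is the square of this number when the mode is known and its cube when it is not.

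**The Unknown Mode.** Under (2.2) the data confine the mode to an interval of length about $n^{-1/(2k+1)}$. A peak of width $n^{-1/(2\alpha+1)}$ in this interval cannot be found, although its presence at a stated location can be tested. The summary must allow for all $n^{\gamma_1}$ locations. For their rate of convergence, Bickel and Fan also assume that $f$ is Lipschitz at the mode. We do not, and a uniform condition of that kind would exclude these peaks.

**Number of Groups.** A partition into $G$ dyadic intervals, with its exact counts, takes $O(G\log n)$ bits. Hence no asymptotically sufficient dyadic grouping, however it is chosen, can improve on our number of groups by more than a logarithmic factor.

**Limitations.** The constants have not been optimized, and we make no claim about moderate sample sizes. With the mode unknown, the rule uses $\alpha$ and $k$. In that case we determine the threshold but not the exact order of $D_n$ above it.

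## 4. Proofs

Throughout, $n$ is large. For an interval $J$, let $N(J)$ be its count and $\bar f_J$ the average of $f$ over $J$. Put

$$\mu(J)=n|J|\bar f_J,\qquad\varepsilon(J)=|\sqrt{N(J)}-\sqrt{\mu(J)}|,\qquad R(J)=N(J)/\mu(J),$$

with $0/0=0$. Let $o(J)$ be the oscillation of $\sqrt f$ on the closure of $J$, and let $\omega(J)=(n|J|)^{1/2}o(J)$. We begin with four elementary facts.

First, the unordered sample is a Poisson process of intensity $nf$ conditioned to have $n$ points. Its law is therefore at most $e\sqrt n$ times the Poisson law. We call this the *Poisson comparison*.

Second, Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give, under either law,

$$P\{\varepsilon(J)\ge y\}\le2e^{-y^2}.\tag{4.1}$$

Third, if $\mu(A)>0$ and $\varphi$ is symmetric, then $E[R(A)\varphi(X)]=E[\varphi(X)\mid X_1\in A]$. Changing one observation changes $\varepsilon(J)$ by at most one. Hence for all intervals $A$ and $J$,

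$$E[R(A)(1+\varepsilon(J))^4]\le C.\tag{4.2}$$

Fourth, by unimodality the oscillations over nonoverlapping subintervals of $J$ sum to at most $2o(J)$. So, summing over dyadic intervals $A$,

$$\sum_{A\subset J,\ |A|=2^{-i}|J|}\omega(A)^2\le2^{1-i}\omega(J)^2,\qquad\sum_{|A|=l}\omega(A)\le2\sqrt{bnl}.\tag{4.3}$$

For a grouping procedure, let $\mathcal K$ be the Kullback–Leibler divergence of $P_f(\cdot\mid\text{record})$ from the law of the regenerated sample given the record. Let $R^*(A)$ be the sum of $R$ over $A$ and the at most six adjacent dyadic intervals of length $|A|/2$, $|A|$ or $2|A|$.

Lemmas 1–3 give the upper bounds, and Lemmas 4 and 5 the lower bounds.

**Lemma 1.** *For every grouping procedure and every $f\in\mathcal F$,*

$$\mathcal K\le C\,E_f\Big[\sum_AR^*(A)\omega(A)^2\ \Big|\ \text{record}\Big],$$

*where the sum is over the cells of the final table.*

**Proof.** Every window examined at a cut point contains the final window there. A given record therefore occurs exactly when $T_a:=T(c_a)\in W_a$ for all $a$. Write $A_a=[c_{a-1},c_a)$ and $\bar f_a=\bar f_{A_a}$. By the chain rule, $\mathcal K$ is the sum of a term for the vector $(T_a)$ and a term for the positions within cells.

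If $u\le f\le v$ on $A$, the variance of $f$ over $A$ is at most $(v-\bar f_A)(\bar f_A-u)\le\bar f_A(\sqrt v-\sqrt u)^2$. Divergence is bounded by the chi-square distance, so each observation in $A$ contributes at most $o(A)^2/\bar f_A$. The term for the positions is thus at most the conditional mean of $\sum_AR(A)\omega(A)^2$.

Put $r_a=|W_a|-1$, and call $a$ free if $r_a>0$. By (2.4), the two cells next to a free point have positive counts throughout $\prod W_a$, and so have $\bar f>0$. The counts of all other cells are fixed. The conditional law of $(T_a)$ is proportional on $\prod W_a$ to

$$\prod_a\frac{(|A_a|\bar f_a)^{T_a-T_{a-1}}}{(T_a-T_{a-1})!}.$$

It is obtained from the corresponding law for the uniform density by tilting with $e^\Lambda$, where $\Lambda=\sum_{a\text{ free}}\theta_aT_a$ and $\theta_a=\log(\bar f_a/\bar f_{a+1})$. The divergence equals $\int_0^1s\operatorname{Var}_s(\Lambda)\,ds$, where the subscript refers to the tilt $e^{s\Lambda}$.

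Under each tilt, $(T_a)$ is a Markov chain with transitions of the form $p(y\mid x)\propto\varphi_a(y)/(y-x)!$, where $\varphi_a>0$. For $x'<x$ in $W_{a-1}$, the ratio $p(y\mid x)/p(y\mid x')$ is proportional to $\prod_{i=1}^{x-x'}(y-x+i)$. As $y$ ranges over $W_a$, this varies by a factor of at most $\exp\{r_{a-1}r_a/\underline N(A_a)\}\le e$, by (2.4). Any two rows of a transition matrix are therefore within $1-1/e$ in total variation. Each step then contracts the oscillation of a function by this factor (Dobrushin (1956)), and

$$|\operatorname{Cov}_s(T_a,T_{a'})|\le r_ar_{a'}(1-1/e)^{|a-a'|},\qquad\operatorname{Var}_s(\Lambda)\le2e\sum_{a\text{ free}}r_a^2\theta_a^2.$$

Next, adjacent cells differ in length by a factor of at most two. Suppose instead that a cell $A$ touches a cell of length at most $|A|/4$. The parent of the smaller cell was halved, so it or one of its neighbors was selected. The parent of that selected interval is also selected, has length at most $|A|$, and lies in $A$ or touches $A$. Then $A$ or a subinterval of $A$ has been halved, which is impossible.

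Finally, let $A,A'$ be the cells next to a free point $a$, named so that $\bar f_A\le\bar f_{A'}$. Since $r_a^2\le N(A)$ and $\log x\le2(\sqrt x-1)$,

$$r_a^2\theta_a^2\le\frac{4N(A)}{\bar f_A}\{o(A)+o(A')\}^2\le16R(A)\{\omega(A)^2+\omega(A')^2\}.$$

Summing over $a$ completes the proof.

**Lemma 2.** *For every grouping procedure and integer $G\ge1$, there is a set of at most $2^{CG}$ records such that, for all $f\in\mathcal F$,*

$$P_f\{\text{there are at most $G$ halvings and the record is outside the set}\}\le C\sqrt n/G.$$

**Proof.** For a dyadic interval $A$ with halves $A',A''$, let $U_A=|N(A')-N(A'')|/\sqrt{N(A)}$. We claim that, from a given table, at most $Cy^4$ tables can result from halving a cell $A$ with $U_A\le y$, for any $y\ge1$.

Put $s=\underline N(A)^{1/2}$. If $s=0$, then (2.4) shows that $A$ is empty and that $T$ is known at its ends, so there is one outcome. Otherwise $s^2\le N(A)\le s^2+2s\le3s^2$. The outcome is determined by the values of $T$ at the two ends and the midpoint. Each end value ranges over at most $s+1$ consecutive integers, and the middle value over at most $Cys$. This proves the claim if $s\le10y$.

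If $s>10y$, both halves contain at least $0.45s^2$ observations, so every $w\le s/2$ qualifies in the halving. The outcome is then determined by the three windows of size $w_0$, where $w_0$ is the power of two in $(s/4,s/2]$. There are at most $Cy$ choices for these, and the claim follows.

Take the set of records that can arise with at most $G$ halvings and with $\sum(\lfloor U_A\rfloor+1)\le6G$, the sum being over the halved intervals. There are at most $2^{6G}$ sequences $(y_i)$ of positive integers with sum at most $6G$. For each of them $\prod Cy_i^4\le2^{CG}$. So the set has the required size.

Let $p_A=\mu(A')/\mu(A)$. Then

$$U_A\le U_A^0+\sqrt{N(A)}\,|2p_A-1|,\qquad U_A^0=2|N(A')-p_AN(A)|/\sqrt{N(A)}.$$

Reveal the binomial splits of the counts from coarse to fine. By Hoeffding's lemma, each $\exp(U_A^0)$ has conditional mean at most $2e^{1/2}<4$. There are at most $4^G$ families of at most $G$ dyadic intervals that are closed under taking parents. Except with probability $16^Ge^{-4G}\le1/G$, all of these families satisfy $\sum U_A^0\le4G$.

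For the remaining terms, sum over all dyadic intervals and use (4.3):

$$E\sum_A\sqrt{N(A)}\,|2p_A-1|\le\sum_A\frac{|\mu(A')-\mu(A'')|}{\sqrt{\mu(A)}}\le\sum_A\omega(A)\le C\sqrt n.$$

This sum exceeds $G$ with probability at most $C\sqrt n/G$, and the lemma follows.

Let $S$ be the record when it lies in the set of Lemma 2, and a failure symbol otherwise. This is a summary of at most $CG$ bits. Let $\Omega$ be any event determined by the record, possibly depending on $f$. By Pinsker's and Jensen's inequalities, the regeneration error at $f$ is at most

$$P_f\{\text{more than $G$ halvings}\}+C\sqrt n/G+P_f(\Omega^c)+\{E_f(\mathcal K1_\Omega)\}^{1/2}.\tag{4.4}$$

**Lemma 3.** *Apply the rule of Section 2, and let $z$ be the length of $Z$. For every $f\in\mathcal F$ with mode $m$:*

(a) *with probability at least $1-C/n$, there are at most $Ct(n^{2/3}+z/h)$ halvings;*

(b) $E_f(\mathcal K1\{m\in Z\})\le C/t$.

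**Proof.** By (2.4), $N(J)-2\sqrt{N(J)}\le\underline N(J)\le N(J)$ for every interval between cut points. Hence

$$0\le\sqrt{N(J)}-\sqrt{\underline N(J)}\le2.\tag{4.5}$$

Put $\delta_J=|\sqrt{\mu(J^-)}-\sqrt{\mu(J^+)}|$ and $\varepsilon_J^*=\varepsilon(J^-)+\varepsilon(J^+)$. Then

$$|y_J-\delta_J|\le\varepsilon_J^*+4,\qquad\sum_{J\text{ of depth }j}\{\delta_J+\omega(J)\}\le CL2^{-j/2}.\tag{4.6}$$

The second bound holds because $\sqrt f$ has variation at most $2\sqrt b$ on the line and $n|J|\le L^22^{-j}$.

(a) If $J$ is marked at depth $j$, then $\delta_J>1$ or one of $\varepsilon(J^\pm)$ exceeds $j/2$. By (4.6), at most $CL$ intervals in all are of the first kind. Let $Y_j$ be the number of intervals of depth $j$ with $\varepsilon>j/2$. Under the Poisson law it is a sum of independent indicators, with mean at most $2^{j+1}Le^{-j^2/4}$. Since $Ee^{Y_j}\le e^{2EY_j}$, it exceeds $2EY_j+2\log n$ with probability at most $n^{-2}$. There are $O(\log n)$ depths. By the Poisson comparison, with probability at least $1-C/n$ there are at most $CL$ active intervals. Dividing them takes at most $CtL^2$ selections.

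By (4.1), $E\exp\{\varepsilon(J)^2/2\}\le3$. There are $O(n^2)$ runs of consecutive intervals of a common depth $j\le j_*$. Apply Markov's inequality under the Poisson law and then the Poisson comparison. With probability at least $1-C/n$, every run of $\nu$ intervals satisfies $\sum\varepsilon(J)^2\le C(\nu+\log n)$.

The modal intervals of depth $j$ and length $l$ form a run of at most $z/l+8$ intervals. By (4.6), $(1+\bar y_J)^2\le C\{1+\varepsilon_J^{*2}+(j+1)\delta_J\}$. Selecting and dividing them therefore takes at most

$$Ct(l/h)^{1/2}\{z/l+\log n+(j+1)L2^{-j/2}\}$$

selections. Since $l\ge h>1/(2n)$, we have $(l/h)^{1/2}\le2L2^{-j/2}$, and the sum over $j$ is at most $Ct(z/h+L^2)$. The first division takes fewer than $2L$ selections, and each selection causes at most three halvings. This proves (a).

(b) Call $J$ *regular* if $\operatorname{dist}(m,J)\ge|J|$. Subintervals of a regular interval are regular. For regular $J$, the density is monotone on $J^-\cup J\cup J^+$, so $\omega(J)\le\delta_J$. At depth $j_*$, (2.1) gives $\omega(J)\le b$. Call an interval examined in Step 2 *terminal* if it is regular and unmarked, or has depth $j_*$. By (4.6), every terminal interval satisfies

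$$\omega(J)\le C(1+\bar y_J+\varepsilon_J^*).\tag{4.7}$$

Suppose $m\in Z$. We claim that every point of $[0,1)$ lies in a terminal interval $J$ which is either

(i) active, or

(ii) modal, with $\operatorname{dist}(m,J)\le3|J|$.

Follow the intervals containing the point from depth $0$, and stop at the first that is regular or has depth $j_*$. If its depth is $0$, it is active. Otherwise its parent is not regular, so it satisfies (ii). If this interval is unmarked, it is terminal. If it is marked, continue to the first unmarked descendant containing the point, which is active and terminal. This proves the claim. It remains to bound the sum in Lemma 1 over the cells inside intervals of these two kinds.

For kind (i) at depth $j$, the cells $A\subset J$ have $|A|\le|J|/(tL)$. We may assume $\omega(J)>0$. By (4.7), the indicator that $J$ is of this kind is at most $C(j+1+\varepsilon_J^*)/\omega(J)$. By (4.2), (4.3) and (4.6), the expected contribution is at most

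$$\sum_j\sum_{J\text{ of depth }j}\frac{C(j+1)}{\omega(J)}\sum_{A\subset J,\ |A|\le|J|/(tL)}\omega(A)^2\le\frac C{tL}\sum_j(j+1)\sum_{J\text{ of depth }j}\omega(J)\le\frac Ct.$$

For kind (ii), put $M_J=t(|J|/h)^{1/2}(1+\omega(J))^2$, which is nonrandom. By (4.7), $1+\omega(J)\le C(1+\bar y_J)(1+\varepsilon_J^*)$. A cell $A\subset J$ of length $2^{-i}|J|$ must therefore have $M_J\le C2^i(1+\varepsilon_J^*)^2$. The indicator of this event is at most $\min\{1,C4^i(1+\varepsilon_J^*)^4/M_J^2\}$. By (4.2) and (4.3), the expected contribution of $J$ is at most

$$C\omega(J)^2\sum_{i\ge0}2^{-i}\min(1,4^i/M_J^2)\le\frac{C\omega(J)^2}{M_J}\le\frac Ct\Big(\frac h{|J|}\Big)^{1/2}.$$

At each depth at most eight intervals have $\operatorname{dist}(m,J)\le3|J|$. The sum over depths is at most $C/t$, which proves (b).

From now on, $S$ is an arbitrary summary of $B$ bits, $B'=B+\log(3n)$, and $I$ denotes mutual information.

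**Lemma 4.** *Let $\xi_1,\dots,\xi_d$ be the unordered sets of observations in $d$ disjoint intervals. Under any density, $\sum_aI(\xi_a;S)\le B'$. If each $V_a$ is a function of $\xi_a$ with variance at most $v^2$, then*

$$\frac1d\sum_aE|E(V_a\mid S)-EV_a|\le2v\sqrt{B'/d}.$$

**Proof.** Let $Q=\bigotimes Q_a$ be the law of $\xi=(\xi_a)$ for the Poisson process. Divergence from a product measure is superadditive, so

$$\sum_aI(\xi_a;S)\le\sum_aE\,\mathrm{KL}(P_{\xi_a|S},Q_a)\le E\,\mathrm{KL}(P_{\xi|S},Q)=I(\xi;S)+\mathrm{KL}(P_\xi,Q).$$

By the Poisson comparison, the right side is at most $B\log2+\log(e\sqrt n)\le B'$.

Let $\varphi=(V_a-EV_a)\operatorname{sgn}\{E(V_a\mid S)-EV_a\}$. Let $p$ be the joint density of $(\xi_a,S)$ and $q$ the product of its marginals. The $a$th term of the sum to be bounded equals $\int\varphi(p-q)$. By the Cauchy–Schwarz inequality, it is at most

$$\Big\{2\int\varphi^2(p+q)\Big\}^{1/2}\Big\{\int(\sqrt p-\sqrt q)^2\Big\}^{1/2}\le2v\,I(\xi_a;S)^{1/2}.$$

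Averaging and Jensen's inequality finish the proof.

We shall use two consequences of the definition of deficiency. For $f,g\in\mathcal G$,

$$2\Delta(S;\mathcal G)\ge\|P_f-P_g\|-\|P_f^S-P_g^S\|.\tag{4.8}$$

Also, if $f_1,\dots,f_q\in\mathcal G\subset\mathcal F$ and $n\int(f_l-f_{l'})^2\ge\Gamma$ for $l\ne l'$, then for any law $Q$ on the values of $S$,

$$\Delta(S;\mathcal G)\ge1-\frac1q-qe^{-c\Gamma}-\frac1q\sum_l\|P_{f_l}^S-Q\|.\tag{4.9}$$

To see (4.9), note that the Hellinger affinities between the $P_{f_l}$ are at most $e^{-c\Gamma}$. Maximum likelihood thus identifies $l$ from the sample with probability at least $1-qe^{-c\Gamma}$. Applied to a regenerated sample, it succeeds with average probability at most $1/q$ plus the last average in (4.9).

We next construct densities with hidden steps. By reflection, assume $m\le1/2$. Let $f_0$ be the density on $[0,1]$ equal to a constant minus $|x-m|$. Its values lie in $[1/2,3/2]$. Let $K$ and $d$ be powers of two with $d^\alpha\le K\le d$. Cut $[1/2,1]$ into $K$ equal *blocks*, and further into $d$ equal *slots*.

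Let $\psi_a$ be $0$ to the left of slot $a$, $1$ to its right, and linear on it. Let $\phi_a$ be one period of a sine wave of amplitude $1/(2\pi)$ on slot $a$, and zero elsewhere. Then $|\phi_a'|\le\psi_a'$, $\int\phi_a=0$ and $\int\phi_a^2=1/(16\pi^2d)$. For $0<\beta\le1/8$, a slot $\theta_i$ in each block $i$, and $\sigma\in[-1,1]^K$, define on $[0,1]$

$$f_{\theta,\sigma}=f_0+\frac\beta K\sum_{i=1}^K\Big(\int_0^1\psi_{\theta_i}-\psi_{\theta_i}+\sigma_i\phi_{\theta_i}\Big).\tag{4.10}$$

The added function is nonincreasing, constant on $[0,1/2]$ and bounded by $\beta$, and it has integral zero. Over a distance $x\le1$ it changes by at most $(\beta/K)\{2\min(1,4dx)+2Kx\}\le10\beta x^\alpha$. Hence $f_{\theta,\sigma}\in\mathcal F_m$, with values in $[3/8,2]$.

**Lemma 5.** *Suppose also that $n^{1/3}\le K$, $d\le n$ and $B'\le\beta^2d$. Let $\mathcal I$ be a set of $K/p$ blocks, let $0<s\le1$, and assume that*

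$$\eta^2:=ns^2\beta^2/(pKd)\le1.$$

*Choose the $\theta_i$ uniformly in their blocks and the $\sigma_i$ uniformly in $\{-s,s\}$, all independently. Let $f_+=f_{\theta,\sigma}$, and let $f_-$ be obtained by reversing $\sigma_i$ for $i\in\mathcal I$. Then, with absolute constants,*

$$\|P_{f_+}-P_{f_-}\|\ge c\eta-C\eta^3,\qquad\operatorname{Ave}\|P_{f_+}^S-P_{f_-}^S\|\le C\{(p\beta)^{1/3}\eta+\eta^3\},$$

*where* Ave *is the average over $(\theta,\sigma)$.*

**Proof.** Let $f=(f_++f_-)/2$, which does not depend on the signs in $\mathcal I$. Write $f_\pm=f(1\pm u)$. Then $E_fu=0$, $c\eta^2\le nE_fu^2\le\eta^2$ and $\sup u^2\le C\eta^2$.

Half the difference of the likelihood ratios $\prod(1\pm u(X_l))$ is the sum of the elementary symmetric polynomials of odd degree in the $u(X_l)$. These are orthogonal, and the one of degree $r$ has second moment at most $\eta^{2r}/r!$. With $V=\sum_lu(X_l)$, it follows that

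$$\|P_{f_+}-P_{f_-}\|=E_f|V|+O(\eta^3),\qquad\|P_{f_+}^S-P_{f_-}^S\|=E_f|E_f(V\mid S)|+O(\eta^3).$$

We have $E_fV^4\le C\eta^4$. The first assertion now follows from Hölder's inequality in the form

$$EY^2\le(E|Y|)^{2/3}(EY^4)^{1/3}.\tag{4.11}$$

For the second assertion, put

$$V_a^f=\sqrt{d/n}\sum_l\frac{\phi_a(X_l)}{f(X_l)},\qquad\Psi(f,a)=E_f|E_f(V_a^f\mid S)|=\sup_{|\zeta|\le1}E_f[\zeta(S)V_a^f].$$

Under $P_f$, $V_a^f$ has mean zero, and its fourth moment is bounded because $d\le n$. Also $V=\eta|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}(\sigma_i/s)V_{\theta_i}^f$. Average $E_f\{E_f(V\mid S)^2\}$ over the signs in $\mathcal I$, which removes the cross terms. Then (4.11) and Jensen's inequality give

$$\operatorname{Ave}E_f|E_f(V\mid S)|\le C\eta\Big\{\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\operatorname{Ave}\Psi(f,\theta_i)\Big\}^{1/3}.\tag{4.12}$$

It remains to show that the summary cannot favor the slots that carry the steps. Fix $i\in\mathcal I$, and obtain $g$ from $f$ by drawing $\theta_i$ afresh. Then $\sup|f-g|\le2\beta/K$ and $\int(f-g)^2\le\beta^2/K^3\le\beta^2/n$. The chi-square distance of $P_g$ from $P_f$ is thus at most $C\beta^2$. By the Cauchy–Schwarz inequality,

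$$|E_f[\zeta(S)V_a^f]-E_g[\zeta(S)V_a^f]|\le C\beta\qquad\text{for }|\zeta|\le1.$$

Taking $\zeta=1$ shows that $V_a^f-V_a^g$ has mean $O(\beta)$ under $P_g$. Its standard deviation is $O(\beta/K)$. Therefore $\Psi(f,a)\le\Psi(g,a)+C\beta$ for every slot $a$.

Now $g$ has the same distribution as $f$ and is independent of $\theta_i$. So the expression in braces in (4.12) is at most $C\beta$ plus the mean of $\operatorname{Ave}\Psi(f,a)$ over the $d/p$ slots in the blocks of $\mathcal I$. By Lemma 4, that mean is at most $Cp\sqrt{B'/d}\le Cp\beta$. This completes the proof.

**Proof of Theorem 1.** For the upper bound, first apply the rule with $Z=\{m\}$ and $t=c_1B/n^{2/3}$, where $c_1$ is a small constant. We may assume $t\ge1$, since otherwise the bound $Cn^{2/3}/B$ is trivial. Take $G=\lceil Ctn^{2/3}\rceil$ as in Lemma 3(a). The summary has at most $B$ bits if $c_1$ is small enough. By (4.4) and Lemma 3, its deficiency is at most

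$$C/n+C\sqrt n/G+Ct^{-1/2}\le Cn^{1/3}B^{-1/2}.$$

Second, simply divide $[0,1)$ by $G$, where $G$ is the largest power of two not exceeding $c_1B$. If there is no such power, the bound is again trivial. By Lemma 1 and (2.1), $E\mathcal K\le C\sum_{|A|=1/G}\omega(A)^2\le CnG^{-1-\alpha}$. This procedure does not use the mode, so (4.4) gives

$$D_n(B;\mathcal F)^2\le Cn/B^{1+\alpha}.\tag{4.13}$$

The upper bound in (2.3) follows.

For the lower bounds, given $\beta$, let $d$ be the least power of two not below $\max(B'/\beta^2,n^{1/3})$. Let $K$ be the least power of two not below $\max(n^{1/3},d^\alpha)$. If $B=o(n)$, the conditions on $K$ and $d$ in Lemma 5 hold for large $n$, and

$$\frac n{Kd}\ge\frac12\min\Big\{\frac{n^{2/3}}d,\frac n{d^{1+\alpha}}\Big\},\qquad d\le C\beta^{-2}\max(B,n^{1/3}).\tag{4.14}$$

Take $p=1$, and choose $s$ so that $\eta=\min\{\eta_0,\beta(n/(Kd))^{1/2}\}$. If $\beta$ and $\eta_0$ are small absolute constants, Lemma 5 and (4.8) give $\Delta(S;\mathcal F_m)\ge c\eta$. With (4.14), this proves (2.3). The criterion for $D_n\to0$ follows because $D_n$ is nonincreasing in $B$.

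Finally, let $B=o(n^{\gamma_0})$. Fix powers of two $q$ and $r$, put $p=qr$, and fix $\beta$. By (4.14), $n/(Kd)\to\infty$, so for large $n$ we can choose $s$ to make $\eta=r^{-2/5}$. Split the blocks into $q$ equal bundles, each consisting of $r$ sets of $K/p$ blocks. Let $f_l$ be obtained from $f_{\theta,\sigma}$ by reversing the signs in bundle $l$. For $l\ne l'$,

$$n\int(f_l-f_{l'})^2\ge cr\eta^2=cr^{1/5}.$$

Reverse the $r$ sets of a bundle one at a time. Each intermediate sign vector is uniformly distributed, so Lemma 5 applies at each step. Hence, for some $(\theta,\sigma)$,

$$\frac1q\sum_l\|P_{f_l}^S-P_{f_{\theta,\sigma}}^S\|\le C\{r(p\beta)^{1/3}+r^{-1/5}\}.$$

Apply (4.9), choosing first $q$ large, then $r$ large, and then $\beta$ small. This gives $D_n(B;\mathcal F_m)\to1$.

**Proof of Theorem 2.** Suppose $B/n^\gamma\to\infty$. If $\alpha\ge1/2$, then $\gamma=1/(1+\alpha)$ and (4.13) applies. If $\alpha<1/2$, use the rule with $t=c_1(B/n^\gamma)^{1/2}$, which tends to infinity. Since $z/h\le Ctn^{\gamma_1}$, we may take $G=\lceil Ct^2n^\gamma\rceil$, and the summary has at most $B$ bits for small $c_1$. By (4.4) and Lemma 3, it suffices to show that $P_f\{m\notin Z\}\to0$ uniformly over $\mathcal F$. This is trivial for $k=\infty$.

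For finite $k$, let $J_0$ be a dyadic interval of length $H$ whose closure contains $m$. Let $J_1,J_2,\dots$ be its successors in $[0,1)$. If $i\ge2$ and $(i+1)H\le\rho$, then (2.2) gives

$$\sqrt{\mu(J_1)}-\sqrt{\mu(J_i)}\ge\frac{\kappa(i-1)^k(nH^{2k+1})^{1/2}}{2\sqrt b}\ge ci.$$

By monotonicity and $i\le1/H$, the bound $ci$ extends to all $i\ge2$ with a smaller $c$. By (4.5), Step 1 can choose $J_i$ only if $\varepsilon(J_1)+\varepsilon(J_i)\ge ci-2$. The intervals to the left of $J_0$ are treated in the same way. If $m\notin Z$, the chosen interval has $i>t$. So (4.1) gives $P_f\{m\notin Z\}\le C\sum_{i>t}e^{-ci^2}\to0$.

If $\gamma=\gamma_0$, the lower bounds follow from Theorem 1. Assume therefore that $\gamma=\gamma_1>\gamma_0$. Fix $0<\beta\le1/8$ and $\lambda\ge1$, and put

$$H_0=\beta n^{-1/(2k+1)},\qquad w=\lambda n^{-1/(2\alpha+1)},\qquad d=\lfloor H_0/w\rfloor\sim(\beta/\lambda)n^\gamma.$$

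Place $d$ disjoint slots of length $w$, with centers $u_a$, in $[1/2,1/2+H_0]$. Let $\tau_a$ equal $x-1/2$ for $|x-1/2|\ge3H_0$, vanish at $u_a$, and be linear on the two intervals in between. Its slopes lie in $[3/4,3/2]$.

Let $f_a$ be the density on $[0,1]$ equal to a constant minus $|3\tau_a/2|^k$. Define $f_*$ in the same way from $\tau(x)=x-1/2$. For $k=\infty$ all of these are the uniform density. Their values lie in $[1/4,7/4]$, they have Lipschitz constant at most $4$, and

$$n\int(f_a-f_*)^2\le6\beta.\tag{4.15}$$

For finite $k$, $f_a$ has mode $u_a$ and satisfies (2.2) with $9/8$ in place of $\kappa$.

Let $v_a$ be the symmetric tent function of height $w^\alpha$ on slot $a$, and put

$$g_a=\frac{f_a(1+v_a)}{1+\int f_av_a},\qquad g_a^*=\frac{f_*(1+v_a)}{1+\int f_*v_a}.$$

We have $0\le v_a\le1$, $|v_a(x)-v_a(y)|\le2|x-y|^\alpha$ and $\int f_av_a\to0$. It follows that $f_a,g_a\in\mathcal F$ for large $n$. Also $n\int v_a^2=\lambda^{2\alpha+1}/3$.

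Suppose first that $B=o(n^\gamma)$. The likelihood ratio $dP_{g_a^*}/dP_{f_*}$ is a function of the set $\xi_a$ of observations in slot $a$. Its variance under $P_{f_*}$ is at most $\exp(C\lambda^{2\alpha+1})$. By Lemma 4, the average of $\|P_{g_a^*}^S-P_{f_*}^S\|$ over $a$ tends to zero. Keep the $q$ slots for which this distance is smallest.

By (4.15), $n\int(g_a-g_a^*)^2\le C\beta$, and so $\|P_{g_a}-P_{g_a^*}\|\le C\sqrt\beta$. For $a\ne a'$ we have $g_a^*-g_{a'}^*=f_*v_a+O(w^{1+\alpha})$ on slot $a$. Hence $n\int(g_a-g_{a'})^2\ge c\lambda^{2\alpha+1}-C$ for large $n$. Apply (4.9) to the $q$ densities $g_a$, taking $q$ large, then $\lambda$ large, and $\beta$ small. This gives $D_n(B;\mathcal F)\to1$.

Suppose finally that, along a subsequence, $B=O(n^\gamma)$ and some summaries regenerate a sample $X'$ with error $\epsilon_n\to0$ uniformly over $\mathcal F$. Take $\lambda=1$ and $\beta=1/8$. By Lemma 4, there is a slot $a=a_n$ with

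$$I(\xi_a;S)=O(1)\quad\text{under }P_{f_*}.\tag{4.16}$$

The log likelihood ratio of $P_{g_a}$ to $P_{f_a}$ is

$$\Lambda=\sum_l\log\{1+v_a(X_l)\}-n\log\Big(1+\int f_av_a\Big),$$

which is a function of $\xi_a$. Put $\pi=e^\Lambda/(1+e^\Lambda)$, and let $\bar E$ denote expectation under $(P_{f_a}+P_{g_a})/2$. Then $\bar E\pi(X')^2\le\bar E\pi(X)^2+\epsilon_n$, and

$$\bar E[\pi(X)\pi(X')]=\tfrac12E_{g_a}\pi(X')\ge\tfrac12E_{g_a}\pi(X)-\tfrac12\epsilon_n=\bar E\pi(X)^2-\tfrac12\epsilon_n.$$

Thus $\bar E\{\pi(X)-\pi(X')\}^2\le2\epsilon_n$. By (4.15), the chi-square distance of $P_{f_*}$ from $P_{f_a}$ is bounded. So $\pi(X)-\pi(X')\to0$ in probability under $P_{f_*}$ as well.

Under $P_{f_*}$, the mean of $\Lambda$ is $n\int v_a(f_*-f_a)+O(1)$, which is bounded by (4.15). Along a further subsequence, $\Lambda$ converges in law. For $\alpha>0$ the limit is a nondegenerate normal law, by Lindeberg's theorem. For $\alpha=0$ it is a shifted compound Poisson law with positive rate and a continuous jump distribution.

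In both cases $(\pi(X),\pi(X'))$ converges in law to a pair $(\Pi,\Pi)$, where the law of $\Pi$ is not purely atomic. The law of this pair is not absolutely continuous with respect to the product of its marginals, so its mutual information is infinite. Kullback–Leibler divergence is jointly lower semicontinuous under weak convergence (Posner (1975)). Therefore

$$I(\xi_a;S)\ge I(\pi(X);\pi(X'))\to\infty.$$

This contradicts (4.16) and completes the proof.

**Proof of Theorem 3.** Use (4.10) with $\beta=1/8$, with $d$ the least power of two not below $2G$, and with $K$ the least power of two not below $d^\alpha$. Fewer than $d/2$ slots have a cut point of the partition in their interior. So at least half the blocks contain a slot with no such point. In these blocks let $\theta_i$ be such a slot and put $\sigma_i=1$. In the other blocks choose $\theta_i$ arbitrarily and put $\sigma_i=0$.

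The densities $f_{\theta,\sigma}$ and $f_{\theta,-\sigma}$ give the same probability to every interval of the partition, so $S$ has the same law under both. On the other hand,

$$n\int(f_{\theta,\sigma}-f_{\theta,-\sigma})^2\ge\frac{cn}{Kd}\ge\frac{cn}{G^{1+\alpha}}.$$

By (4.8) and the bound on the Hellinger affinity used for (4.9), $2\Delta(S;\mathcal F_m)\ge1-\exp(-cn/G^{1+\alpha})$. The theorem follows.
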